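\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{Relaxed stochastic proximal splitting for composite minimization\\ with dependent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic proximal splitting samples both the smooth and the nonsmooth part of a composite objective. Patrascu and Irofti proved an $\mathcal O(1/k)$ mean-square rate for strongly convex problems, assuming independent samples and a second moment bound $S$ on subgradients at the solution. We remove independence, under the same hypotheses on the objective, and determine the cost of dependence. Suppose that the samples follow a Markov chain with spectral gap $1-\rho$, and that either the chain mixes uniformly or the smooth components are strongly convex. The worst-case error of the original method is then of order $S/((1-\rho)^2\sigma^2k)$, where $\sigma$ is the strong convexity constant. Neither stepsize tuning nor averaging removes the square. Relaxing each update by the factor $1-\rho$ reduces the error to $(1+o(1))\frac{1+\rho}{1-\rho}\frac{S}{\sigma^2k}$. This is minimax optimal among all algorithms, including the constant. Under a fourth moment condition, an adaptive relaxation attains the same constant without knowing $\rho$.
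\end{abstract}

\section{Introduction}

We study the convex composite problem
\begin{equation}\label{problem}
\min_{x\in\R^n}\; F(x):=\E_\xi[f(x;\xi)]+\E_\xi[h(x;\xi)],
\end{equation}
where $\xi$ has law $\Pb$ on a standard Borel space $\Omega$. The components are jointly measurable, $f(\cdot;\xi)$ is smooth, and $h(\cdot;\xi)$ is proper, convex and lower semicontinuous. We write $f=\E_\xi[f(\cdot;\xi)]$. Since $h(\cdot;\xi)$ may take the value $+\infty$, the model includes problems with infinitely many constraints.

The Stochastic Splitting Proximal Gradient (SSPG) method takes one gradient step and one proximal step on each sample. The main theorem of Patrascu and Irofti \cite[Theorem 2(i)]{PI} gives, for independent samples and stepsizes $\mu_k\le 1/(2L)$,
\begin{equation}\label{old}
\E\norm{x^{k+1}-x^*}^2\le(1-\sigma\mu_k)\,\E\norm{x^k-x^*}^2+2S\mu_k^2 .
\end{equation}
Here $L$ and $\sigma$ are the smoothness and strong convexity constants, and $S$ bounds the second moment of a subgradient at the solution $x^*$.

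Independence fails when the data form a time series, when a random walk collects them from a network, or when they are drawn without replacement. The usual analysis of dependent samples needs the iterate to move by $\mathcal O(\mu_k)$ per step. A sampled proximal map has no such property: the length of a projection step need not shrink with $\mu_k$. We show that this changes the rate of the method, and we give a remedy.

\medskip
\noindent\textbf{Contributions.}
$(i)$ We prove a recurrence for dependent samples that contains \eqref{old} as a special case (Theorem~\ref{th:main}). It covers SSPG and its relaxed versions, and needs no bounded domain, Lipschitz regularizer or linear regularity.
$(ii)$ For chains with spectral gap $1-\rho$, relaxation by $1-\rho$ attains the exact minimax constant $\frac{1+\rho}{1-\rho}S/\sigma^2$ (Corollary~\ref{cor:rates} and Proposition~\ref{pr:minimax}).
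$(iii)$ The relaxation can be learned online with no loss in this constant (Theorem~\ref{th:adaptive}).
$(iv)$ Without relaxation, the factor $(1-\rho)^{-2}$ is unavoidable, even for finite reversible chains (Theorem~\ref{th:lower}).

\subsection{Previous work}

The asymptotic convergence of SSPG is due to Salim, Bianchi and Hachem \cite{SBH}. The rate of \cite{PI} was followed by results for minibatches \cite{PPI} and for quadratic growth \cite{Nec}. Recent work without strong convexity treats the last iterate for Lipschitz regularizers \cite{VFA} and the convergence of the iterates \cite{Mad}. These papers use independent samples.

Subgradient methods with Markov samples and bounded subgradients are analyzed in \cite{RNV,DAJJ}. For $h=0$ and a chain with mixing time $T$, Even \cite[Corollary 1]{Even} obtains the noise term $\widetilde{\mathcal O}(LT\sup_\xi\norm{\nabla f(x^*;\xi)}^2/(\sigma^3k))$ when every component is strongly convex. Beznosikov et al.\ \cite{Bez} prove accelerated rates that are linear in $T$, with lower bounds that match up to logarithms. They assume an almost sure growth bound on the noise, and their results for variational inequalities allow a deterministic composite term. Further results include lower bounds and subsampling for least squares \cite{Nag}, adaptation to an unknown $T$ up to logarithms \cite{DL}, high-probability bounds with optimal dependence on $T$ \cite{SCA}, and mirror descent with dependent noise \cite{FJL,BS}. To our knowledge, none of these works samples an extended-valued proximal term.

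The closest work that does so is by Wang and Bertsekas \cite{WB}. Their framework allows Markov sampling of constraints and relaxed projections. It assumes linear regularity of the constraints and gives an $\mathcal O(1/\sqrt k)$ optimality error for convex objectives. We know of no earlier $\mathcal O(1/k)$ bound for Markov samples in the generality of \eqref{problem}, nor of a separation between the relaxed and unrelaxed methods in this setting.

Several of our tools are classical. Assumption~\ref{as:sampling}$(ii)$ is Gordin's martingale decomposition \cite{Gor}, known in stochastic approximation as the Poisson equation method \cite{BMP}. The discounted sum in Lemma~\ref{lem:curv} is a perturbed Lyapunov function in the sense of \cite{KY}. Relaxation goes back to Krasnosel'skii and Mann, and it is used to damp the noise of randomized proximal updates in \cite{CR}. Our adaptive rule is a scalar instance of online gradient descent \cite{Zin}.

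\medskip
\noindent\textbf{Notations.}
For a closed convex set $X$, the symbols $\pi_X$, $\dist_X$, $\mathbb I_X$ and $\mathcal N_X$ denote its projection, distance, indicator and normal cone. We put $\prox_{h,\gamma}(x;\xi)=\arg\min_z\{h(z;\xi)+\norm{z-x}^2/(2\gamma)\}$. The history $\Xi_k$ is the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$. The expectation $\E_k=\E[\,\cdot\mid\Xi_k]$ is taken with regular conditional distributions. Throughout,
\[
r_k=\E\norm{x^k-x^*}^2,\qquad D(x;\xi)=f(x;\xi)-f(x^*;\xi)-\ip{\nabla f(x^*;\xi)}{x-x^*}.
\]

\subsection{Preliminaries}

\begin{assumption}\label{as:objective}
$(i)$ Each $f(\cdot;\xi)$ is convex with an $L$-Lipschitz gradient, and $f$ is $\sigma$-strongly convex, where $0<\sigma\le L$.

\noindent$(ii)$ There is a measurable $g(\xi)\in\nabla f(x^*;\xi)+\partial h(x^*;\xi)$ with $\E_\xi[g(\xi)]=0$ and $\E_\xi\norm{g(\xi)}^2\le S$.
\end{assumption}

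These are the hypotheses behind \eqref{old}; convexity of the components is used in \cite[Lemma 3]{PI}. Write $g_k=g(\xi_k)$. We replace independence by the following condition.

\begin{assumption}\label{as:sampling}
We have $\E\norm{g_k}^2\le S$ for all $k$, and there are $\tau,\theta\ge0$ such that:

\noindent$(i)$ For all $k\ge0$ and $t\ge1$, the function $\sum_{j=0}^{t-1}\E_kD(\cdot;\xi_{k+j})$ is almost surely $\sigma(t-\tau)_+$-strongly convex.

\noindent$(ii)$ There are $\Xi_k$-measurable vectors $w_k$ with $w_k=\E_k[g_k+w_{k+1}]$ and $\E\norm{w_k}^2\le\theta^2S$.
\end{assumption}

Thus $\tau$ is the delay before the curvature of $f$ appears in the samples, and $\theta$ measures the predictable part of the future noise. Only $\theta$ will enter the leading term of the rate.

Consider a stationary Markov chain with kernel $Q$ and invariant law $\Pb$. We say that it has \emph{spectral gap} $1-\rho$, with $\rho\in[0,1)$, if $\norm{Q\psi}_{L^2(\Pb)}\le\rho\norm{\psi}_{L^2(\Pb)}$ for all $\psi$ of mean zero. We say that it has \emph{mixing time} $T\in\mathbb N$ if $\sup_{\xi,A}|Q^j(\xi,A)-\Pb(A)|\le2^{-\lfloor j/T\rfloor}$ for all $j$. Neither notion requires reversibility.

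\begin{lemma}\label{lem:examples}
Let Assumption~\ref{as:objective} hold. The following values are valid in Assumption~\ref{as:sampling}.
\begin{enumerate}
\item[(a)] For independent samples from $\Pb$: $\tau=\theta=0$.
\item[(b)] For any sampling, if each $f(\cdot;\xi)$ is $\sigma$-strongly convex: $\tau=0$.
\item[(c)] For a chain with spectral gap $1-\rho$: $\theta=\rho/(1-\rho)$.
\item[(d)] For a chain with mixing time $T$: $\theta=7T$ and $\tau=T(3+\log_2(L/\sigma))$.
\item[(e)] For random reshuffling of $m\ge2$ equally weighted components: $\theta=\sqrt{m/2}$ and $\tau=2m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are immediate. For a chain, take $w_0=0$ and $w_k=\sum_{j\ge1}Q^jg(\xi_{k-1})$. Summing a geometric series gives (c).

For (d), put $\delta_j=2^{-\lfloor j/T\rfloor}$. The measure $|Q^j(\xi,\cdot)-\Pb|$ has mass at most $2\delta_j$ and is dominated by $Q^j(\xi,\cdot)+\Pb$. The Cauchy--Schwarz inequality gives $\E_\xi\norm{Q^jg}^2\le4\delta_jS$, and $\sum_j2\sqrt{\delta_j}\le7T$. Next, for $x\ne y$, the function
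\[
\psi(\xi)=\ip{\nabla f(x;\xi)-\nabla f(y;\xi)}{x-y}/\norm{x-y}^2
\]
takes values in $[0,L]$ and has mean at least $\sigma$. Hence $Q^j\psi\ge\sigma(1-\min\{1,L\delta_j/\sigma\})$. These minima sum to at most $T(3+\log_2(L/\sigma))$.

For (e), let $-w_k$ be the sum of $g$ over the $i$ indices already drawn in the current epoch. Then $w_k=g_k+w_{k+1}$ and $\E\norm{w_k}^2\le\frac{i(m-i)}{m-1}S\le\frac m2S$. Any $t$ consecutive steps contain complete epochs of total length at least $t-2m$.
\end{proof}

If a chain starts from a law bounded by $C\Pb$, its path law is bounded by $C$ times the stationary one. Our rates then hold with an extra factor $C$.

\begin{remark}
Assumption~\ref{as:objective}$(ii)$ also covers the constrained case of \cite[Theorem 2(ii)]{PI}, by a standard duality argument. Let $h(\cdot;\xi)=\mathbb I_{X_\xi}$, $X=\bigcap_\xi X_\xi$ and $\E_\xi\dist^2_{X_\xi}\ge\kappa\dist_X^2$. Consider the compact convex set of means $\E_\xi[\nu(\xi)]$ with $\nu(\xi)\in\mathcal N_{X_\xi}(x^*)$ and $\E_\xi\norm\nu^2\le1$. Its support function at $v$ is
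\[
\big(\E_\xi\norm{\pi_{\mathcal N_{X_\xi}(x^*)}(v)}^2\big)^{1/2}=\lim_{t\downarrow0}t^{-1}\big(\E_\xi\dist^2_{X_\xi}(x^*+tv)\big)^{1/2}\ge\sqrt\kappa\,\ip yv
\]
for every unit $y\in\mathcal N_X(x^*)$. So the set contains $\sqrt\kappa\,y$. Since $-\nabla f(x^*)\in\mathcal N_X(x^*)$, we may take $S=2\E_\xi\norm{\nabla f(x^*;\xi)}^2+\frac2\kappa\norm{\nabla f(x^*)}^2$.
\end{remark}

\section{Relaxed Stochastic Splitting Proximal Gradient Algorithm}

Fix $x^0\in\R^n$ and deterministic stepsizes $\mu_k>0$. The relaxation parameters $\lambda_k\in(0,1]$ are $\Xi_k$-measurable, and each $\ell_k:=1/\lambda_k$ is a bounded random variable.

\begin{flushleft}
\textbf{Relaxed SSPG (RSSPG)}: for $k\ge0$,\\
1. Receive the sample $\xi_k$ and set $\gamma_k=\mu_k/\lambda_k$.\\
2. Update
\begin{align*}
z^k&=\prox_{h,\gamma_k}\big(x^k-\gamma_k\nabla f(x^k;\xi_k);\xi_k\big),\\
x^{k+1}&=(1-\lambda_k)x^k+\lambda_kz^k .
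\end{align*}
\end{flushleft}

With $G_k=(x^k-z^k)/\gamma_k$, the update reads $x^{k+1}=x^k-\mu_kG_k$. An iteration still costs one gradient and one proximal map. The scheme has the following special cases.

\noindent$(i)$ For $\lambda_k=1$ it is SSPG.

\noindent$(ii)$ For $h=0$ it is stochastic gradient descent (SGD) with stepsize $\mu_k$, whatever the value of $\lambda_k$.

\noindent$(iii)$ For $f=0$ and indicator functions it is the method of relaxed projections.

Since $x^*=\prox_{h,\gamma_k}(x^*-\gamma_k\nabla f(x^*;\xi_k)+\gamma_kg_k;\xi_k)$, nonexpansiveness gives
\begin{equation}\label{growth}
\norm{x^{k+1}-x^*}\le(1+\mu_kL)\norm{x^k-x^*}+\mu_k\norm{g_k}.
\end{equation}
In particular, $x^k$ and $G_k$ are square integrable.

\section{Iteration complexity in expectation}

Let Assumptions~\ref{as:objective} and~\ref{as:sampling} hold, and translate so that $x^*=0$. Fix $\eps\in(0,1]$ and put
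\begin{equation}\label{sdef}
\omega=\frac{\eps\tau}{2\tau+\eps}\le\frac\eps2,\qquad
s=\sigma\big(1+(1-\eps)^2\big)(1-\omega)^2\ge2\sigma(1-\eps)^2 .
\end{equation}

The sharp constant requires almost all of the curvature in $\ip{\nabla D(x;\xi)}x$. To handle dependence, we also need a quantity whose square root is Lipschitz in $x$. The following function serves both purposes:
\begin{equation}\label{qdef}
q(x;\xi)=\eps D(x;\xi)+\frac{1-\eps}{\eps}\big[D(x;\xi)-D((1-\eps)x;\xi)\big].
\end{equation}

\begin{lemma}\label{lem:q}
The function $q$ has the following properties.
\begin{enumerate}
\item[$(i)$] $0\le q(x;\xi)\le\ip{\nabla D(x;\xi)}x-\frac{\eps}{2L}\norm{\nabla D(x;\xi)}^2\le L\norm x^2$.
\item[$(ii)$] $\sqrt{q(\cdot;\xi)}$ is $\sqrt{L/(2\eps)}$-Lipschitz.
\item[$(iii)$] $\sum_{j=0}^{t-1}\E_kq(x;\xi_{k+j})\ge\frac\sigma2\big(1+(1-\eps)^2\big)(t-\tau)\norm x^2$.
\end{enumerate}
\end{lemma}
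\begin{proof}
We suppress $\xi$. The function $D$ is convex and nonnegative, and $D(0)=0$. Therefore
\[
0\le D(x)-D((1-\eps)x)\le\eps\ip{\nabla D(x)}x .
\]
Convexity and smoothness also give $D(x)\le\ip{\nabla D(x)}x-\frac1{2L}\norm{\nabla D(x)}^2$, see \cite[Theorem 2.1.5]{Nes}. These two bounds prove $(i)$.

The function $q$ equals $(\eps+\eps^{-1}-1)D$ minus a differentiable convex function. Hence
\[
0\le q(y)\le q(x)+\ip{\nabla q(x)}{y-x}+\tfrac{L}{2\eps}\norm{y-x}^2 .
\]
Minimizing over $y$ shows that $\norm{\nabla q(x)}^2\le2Lq(x)/\eps$. So the right side is at most $\big(\sqrt{q(x)}+\sqrt{L/(2\eps)}\norm{y-x}\big)^2$, which proves $(ii)$.

For $(iii)$, write $\sum_{j<t}\E_kD(x;\xi_{k+j})=\frac\sigma2(t-\tau)_+\norm x^2+H(x)$. The remainder $H$ is convex and attains its minimum $0$ at the origin. The linear operation in \eqref{qdef} sends $H$ to a nonnegative function, and sends $\norm x^2$ to $(1+(1-\eps)^2)\norm x^2$.
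\end{proof}

The next lemma recovers the curvature of $f$ along the dependent trajectory. It needs no bound on the length of a step.

\begin{lemma}\label{lem:curv}
There are numbers $p_k\in[0,3\tau Lr_k/\eps]$ such that
\[
\E q(x^k;\xi_k)\ge\frac s2r_k+p_k-p_{k+1}-\frac{4\tau(\tau+1)L}{\eps^4}\mu_k^2\,\E\norm{G_k}^2 .
\]
\end{lemma}
\begin{proof}
If $\tau=0$, take $p_k=0$ and use Lemma~\ref{lem:q}$(iii)$ with $t=1$. Otherwise let $N=2\tau/\eps$ and $\beta=N/(N+1)$, so that $\omega=\tau(1-\beta)$. Define
\[
\bar q_k(x)=(1-\beta)\sum_{j\ge0}\beta^j\,\E_kq(x;\xi_{k+j})
=(1-\beta)^2\sum_{t\ge1}\beta^{t-1}\sum_{j<t}\E_kq(x;\xi_{k+j}).
\]
Lemma~\ref{lem:q}$(i)$ and $(iii)$ give
\begin{equation}\label{qbar}
\tfrac\sigma2\big(1+(1-\eps)^2\big)(1-\omega)\norm x^2\le\bar q_k(x)\le L\norm x^2 .
\end{equation}
Since $x^k$ is $\Xi_k$-measurable, the tower property yields
\begin{equation}\label{tower}
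\E q(x^k;\xi_k)=(N+1)\,\E\bar q_k(x^k)-N\,\E\bar q_{k+1}(x^k).
\end{equation}
By Lemma~\ref{lem:q}$(ii)$ and Young's inequality, every $\xi$ satisfies
\[
Nq(x^k;\xi)\le(N+\omega)q(x^{k+1};\xi)+\Big(N+\frac{N^2}\omega\Big)\frac{L}{2\eps}\mu_k^2\norm{G_k}^2 .
\]
The same inequality holds for $\bar q_{k+1}$, which is an average of the functions $q(\cdot;\xi)$. Moreover,
\[
N+\frac{N^2}\omega=\frac{2\tau}\eps+\frac{4\tau}{\eps^2}+\frac{8\tau^2}{\eps^3}\le\frac{8\tau(\tau+1)}{\eps^3},\qquad N+\omega\le\frac{3\tau}\eps .
\]
Set $p_k=(N+\omega)\E\bar q_k(x^k)$. The first term on the right of \eqref{tower} equals $p_k+(1-\omega)\E\bar q_k(x^k)$, and \eqref{qbar} completes the proof.
\end{proof}

We now collect all terms that involve $G_k$ in one quadratic function:
\[
\Gamma_k(G)=2\ip{\ell_kg_k+w_{k+1}}G-(2\ell_k-1-\chi_k)\norm G^2,\qquad
\chi_k=\frac{\mu_kL}\eps\Big(\ell_k^2+\frac{8\tau(\tau+1)}{\eps^3}\Big).
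\]

\begin{lemma}\label{lem:master}
Let $c_k=2\E\ip{w_k}{x^k}+2p_k$. Then
\begin{align}
r_{k+1}&\le(1-s\mu_k)r_k+\mu_k^2\,\E\Gamma_k(G_k)+\mu_k(c_{k+1}-c_k),\label{master}\\
|c_k|&\le2\theta\sqrt{Sr_k}+6\tau Lr_k/\eps .\label{cbound}
\end{align}
\end{lemma}
\begin{proof}
Put $d_k=\nabla D(x^k;\xi_k)$. We have $G_k-\nabla f(x^k;\xi_k)\in\partial h(z^k;\xi_k)$ and $g_k-\nabla f(0;\xi_k)\in\partial h(0;\xi_k)$. Monotonicity of the subdifferential gives
\[
\ip{G_k-g_k-d_k}{x^k-\mu_k\ell_kG_k}\ge0 .
\]
Using this in the expansion of $\norm{x^k-\mu_kG_k}^2$, we obtain
\[
\norm{x^{k+1}}^2\le\norm{x^k}^2-2\mu_k\ip{g_k+d_k}{x^k}+2\mu_k^2\ell_k\ip{g_k+d_k}{G_k}-\mu_k^2(2\ell_k-1)\norm{G_k}^2 .
\]
Young's inequality gives $2\mu_k^2\ell_k\ip{d_k}{G_k}\le\frac{\eps\mu_k}L\norm{d_k}^2+\frac{L\mu_k^3\ell_k^2}\eps\norm{G_k}^2$. By Lemma~\ref{lem:q}$(i)$,
\begin{align*}
\norm{x^{k+1}}^2\le{}&\norm{x^k}^2-2\mu_k\ip{g_k}{x^k}-2\mu_kq(x^k;\xi_k)\\
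&+\mu_k^2\Big[2\ell_k\ip{g_k}{G_k}-\Big(2\ell_k-1-\frac{\mu_kL\ell_k^2}\eps\Big)\norm{G_k}^2\Big].
\end{align*}
Assumption~\ref{as:sampling}$(ii)$ and $x^k=x^{k+1}+\mu_kG_k$ imply
\[
\E\ip{g_k}{x^k}=\E\ip{w_k}{x^k}-\E\ip{w_{k+1}}{x^{k+1}}-\mu_k\E\ip{w_{k+1}}{G_k}.
\]
Taking expectations and applying Lemma~\ref{lem:curv} proves \eqref{master}. The bound \eqref{cbound} follows from the Cauchy--Schwarz inequality.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:objective} and~\ref{as:sampling} hold, and let $\lambda_k=\lambda\in(0,1]$ and $\eps\in(0,1]$. Define
\[
V_\lambda=\frac{(1+\lambda\theta)^2}{\lambda(2-\lambda)}\,S,\qquad
\Lambda=\frac L\eps\Big(\frac1\lambda+\frac{8\lambda\tau(\tau+1)}{\eps^3}\Big).
\]
\begin{enumerate}
\item[$(i)$] If $\mu_k\Lambda<1$, then, with $s$ from \eqref{sdef} and $c_k$ satisfying \eqref{cbound},
\[
r_{k+1}\le(1-s\mu_k)r_k+\frac{\mu_k^2V_\lambda}{1-\mu_k\Lambda}+\mu_k(c_{k+1}-c_k).
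\]
\item[$(ii)$] Let $\eps\le\frac1{32}$ and $\mu_0\le\eps/\Lambda$, and suppose that $0\le\frac1{\mu_{k+1}}-\frac1{\mu_k}\le b\le\sigma$ for all $k$. Then
\[
\E\norm{x^{k+1}-x^*}^2\le2\norm{x^0-x^*}^2\prod_{j=0}^k\Big(1-\frac74\sigma\mu_j\Big)+(1+32\eps)\frac{V_\lambda\,\mu_k}{2\sigma-b}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
With $\ell=1/\lambda$ we have $\chi_k=\mu_k\Lambda\ell\le\mu_k\Lambda(2\ell-1)$. Maximizing $\Gamma_k$ and using Minkowski's inequality gives
\begin{equation}\label{gammabound}
\E\Gamma_k(G_k)\le\frac{\E\norm{\ell g_k+w_{k+1}}^2}{(2\ell-1)(1-\mu_k\Lambda)}\le\frac{(\ell+\theta)^2S}{(2\ell-1)(1-\mu_k\Lambda)}=\frac{V_\lambda}{1-\mu_k\Lambda}.
\end{equation}
Together with \eqref{master}, this proves $(i)$. Part $(ii)$ follows by solving the scalar recurrence, which we do in the Appendix.
\end{proof}

\begin{remark}
For independent samples, take $\lambda=\eps=1$. Then $c_k=0$, $s=\sigma$, $\Lambda=L$ and $V_1=S$. For $\mu_k\le1/(2L)$, part $(i)$ gives \eqref{old}.
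\end{remark}

The factor $V_\lambda$ equals $(1+\theta)^2S$ at $\lambda=1$. Its minimum is $(1+2\theta)S$, attained at $\lambda=1/(1+\theta)$. This leads to the following rates.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:objective} and~\ref{as:sampling} hold.

\noindent$(i)$ For $\mu_k=\frac1{\sigma(k+1)}$ and constant $\lambda$, we have $r_k\le\frac{V_\lambda+o(1)}{\sigma^2k}$. The term $o(1)$ depends only on $L,\sigma,S,\tau,\theta,\lambda$ and an upper bound on $r_0$. In particular, for a chain with spectral gap $1-\rho$,
\[
r_k\le\frac{1+o(1)}{(1-\rho)^2}\,\frac S{\sigma^2k}\quad\text{if }\lambda=1,\qquad
r_k\le(1+o(1))\,\frac{1+\rho}{1-\rho}\,\frac S{\sigma^2k}\quad\text{if }\lambda=1-\rho,
\]
provided $S>0$.

\noindent$(ii)$ Let $\lambda=\frac1{1+\theta}$, $\eps=\frac1{32}$ and $1/\mu_k=32\Lambda+\sigma(k-k_1)_+$ for an integer $k_1\ge0$. For all $k>k_1$,
\[
r_k\le2r_0\exp\Big(-\frac{\sigma k_1}{32\Lambda}\Big)+\frac{2(1+2\theta)S}{\sigma^2(k-k_1)} .
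\]
For a chain with mixing time $T$, the number of samples needed for $r_k\le\delta\le r_0$ is therefore
\[
\mathcal O\Big(T\,\frac L\sigma\log^2\frac{2L}\sigma\,\log\frac{2r_0}\delta+\frac{TS}{\sigma^2\delta}\Big).
\]
\end{corollary}
\begin{proof}
For $(i)$, fix $\eps\le1/32$ and let $k_0$ be the first index with $\mu_{k_0}\le\eps/\Lambda$. By \eqref{growth}, $r_{k_0}$ is bounded in terms of $\eps$ and the listed parameters. The proof of Theorem~\ref{th:main}$(ii)$ uses only the scalar relations \eqref{master}--\eqref{gammabound}, so it can be started at $k_0$. With $b=\sigma$ it gives $r_k\le\mathcal O(k^{-7/4})+(1+32\eps)V_\lambda/(\sigma^2k)$. The algorithm does not depend on $\eps$, so we may let $\eps\to0$.

Part $(ii)$ follows from Theorem~\ref{th:main}$(ii)$ with $b=\sigma$, since $32\Lambda\ge\sigma$. The statements about chains use Lemma~\ref{lem:examples}(c) and (d).
\end{proof}

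\begin{remark}
When $h=0$ the iterates do not depend on $\lambda$, so plain SGD satisfies the bounds for the best $\lambda$. Compared with \cite[Corollary 1]{Even}, the noise term loses the factor $L/\sigma$ and the logarithms, and a mean replaces the supremum over $\xi$. Our transient term, however, grows with $T$, unlike that of \cite{Even}. It is also not accelerated, unlike that of \cite{Bez}.
\end{remark}

The best relaxation depends on $\rho$, which is often unknown. It can be learned by increasing $\ell_k$ when $\norm{G_k}^2$ exceeds $S$ and decreasing it otherwise.

\begin{theorem}\label{th:adaptive}
Let Assumptions~\ref{as:objective} and~\ref{as:sampling}$(i)$ hold for a chain with spectral gap $1-\rho$. Suppose that $S>0$ and $\E_\xi\norm{g(\xi)}^4\le S_4<\infty$. Put $t_k=k+1$, and run RSSPG with $\mu_k=1/(\sigma t_k)$, $\ell_0=1$ and
\[
y_k=\min\big\{\norm{G_k}^2/S,\;t_k^{1/5}\big\},\qquad
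\ell_{k+1}=\pi_{[1,\,t_k^{1/10}]}\Big(\ell_k+\frac{y_k-1}{\sqrt{t_k}}\Big).
\]
Then
\[
r_k\le(1+o(1))\,\frac{1+\rho}{1-\rho}\,\frac S{\sigma^2k},
\]
where $o(1)$ depends only on $L,\sigma,S,S_4,\tau,\rho$ and an upper bound on $r_0$.
\end{theorem}

This rule uses only $\sigma$ and $S$. The proof is in the Appendix.

\section{Lower bounds}

We first show that no algorithm improves on the constant $\frac{1+\rho}{1-\rho}$. Two-state chains are the standard hard example for Markov noise \cite{Even,SCA}; we only keep track of the constant.

\begin{proposition}\label{pr:minimax}
Fix $\rho\in[0,1)$ and $\sigma,S>0$. There is a family of problems satisfying Assumptions~\ref{as:objective} and~\ref{as:sampling}, with $L=\sigma$, $\tau=0$, spectral gap $1-\rho$ and $|x^*|\le\sqrt S/\sigma$, on which every estimator $\hat x$ based on $\xi_0,\dots,\xi_{k-1}$ has
\[
\sup\,\E|\hat x-x^*|^2\ge(1-o(1))\,\frac{1+\rho}{1-\rho}\,\frac S{\sigma^2k}.
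\]
\end{proposition}
\begin{proof}
Take $\Omega=\{\pm1\}$, $h=0$ and $f(x;\xi)=\frac\sigma2x^2-\sqrt S\,\xi x$. For $|\vartheta|\le\varrho<1$, let $\Pb(\pm1)=(1\pm\vartheta)/2$. The chain keeps its state with probability $\rho$ and otherwise redraws it from $\Pb$. Then $x^*=\sqrt S\vartheta/\sigma$, and all the stated properties hold.

From state $\xi$ the chain flips with probability $(1-\rho)(1-\xi\vartheta)/2$. The Fisher information of this transition is
\[
\frac{1-\rho}{(1-\xi\vartheta)(1+\rho+(1-\rho)\xi\vartheta)}\le\frac{1-\rho}{(1+\rho)(1-\varrho)^2}.
\]
So the whole sample has information at most $I=(1+k\frac{1-\rho}{1+\rho})/(1-\varrho)^2$. The van Trees inequality \cite{GL}, with the prior $\varrho^{-1}\cos^2(\pi\vartheta/(2\varrho))$, states that the Bayes mean-square error for $\vartheta$ is at least $(I+\pi^2/\varrho^2)^{-1}$. Take $\varrho=k^{-1/3}$.
\end{proof}

Next we show that the unrelaxed method can be much slower than this limit.

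\begin{theorem}\label{th:lower}
Fix $\rho\in[0,1)$ and $\sigma,S,\delta>0$. There are a dimension $n$, a finite reversible chain with spectral gap $1-\rho$, and a family of problems satisfying Assumptions~\ref{as:objective} and~\ref{as:sampling} with $L=\sigma$, $\tau=0$ and $r_0=1$, on which SSPG behaves as follows.
\begin{enumerate}
\item[$(i)$] For each large $K$, some problem in the family satisfies
\[
\E\norm{\hat x-x^*}^2\ge\frac{1-o(1)}{e(1+\delta)}\,\frac{S}{(1-\rho)^2\sigma^2K}
\]
for every stepsize rule $\mu_k=\mu_k(\xi_0,\dots,\xi_k)\in(0,1/\sigma]$ and every output $\hat x$ in the convex hull of $x^0,\dots,x^K$.
\item[$(ii)$] For each small constant stepsize $\mu$, some problem in the family satisfies
\[
\liminf_{k\to\infty}r_k\ge\frac1{1+\delta}\,\frac{\mu S}{2\sigma(1-\rho)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The problems.} Choose $Y>1$ and then an integer $m$ so large that
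\begin{equation}\label{Delta}
\Delta:=\frac{Y^2}{Y^2-1}\Big[(1-\rho)^2+\frac{(1-\rho^2)Y^2}m\Big]<(1+\delta)(1-\rho)^2 .
\end{equation}
Let $\Pb$ be uniform on $\Omega=\{\pm m^{-1/2}\}^m$. At each step, every coordinate is independently kept with probability $\rho$ and redrawn otherwise. This chain is reversible. Products of $j$ distinct coordinates are eigenfunctions with eigenvalue $\rho^j$, and they span $L^2(\Pb)$. So the gap is $1-\rho$.

For a small $\alpha>0$ and $x=(v,u)\in\R^m\times\R$, define
\[
f(x;\xi)=\tfrac\sigma2\norm x^2-\sqrt S\ip\xi v,\qquad
X_\xi=\big\{x:\ \ip\xi v\ge\alpha\norm x,\ \ u\ge\sqrt{1-\alpha^2Y^2}\,\norm x\big\},
\]
and $h(\cdot;\xi)=\mathbb I_{X_\xi}$. Each $X_\xi$ is a closed convex cone. The assumptions hold with $x^*=0$ and $g(\xi)=(-\sqrt S\xi,0)$. Set
\[
x^0=(0,1),\qquad R=\alpha\sqrt S/\sigma,\qquad\eta=\tfrac12(1+\delta)(1-\rho)^2\alpha^2 .
\]
We take $\alpha$ so small that $\alpha Y,R,\eta\le\frac12$ and $\frac{\alpha^2\Delta}{2(1-\alpha^2Y^2)}\le\eta$. This is possible by \eqref{Delta}.

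The unit vectors of $X_\xi$ are the points
\[
\iota(\nu)=\big(\alpha\nu,\sqrt{1-\alpha^2\norm\nu^2}\big),\qquad
\nu\in C_\xi:=\{\nu:\ \norm\nu\le Y,\ \ip\xi\nu\ge1\}.
\]
On the ball of radius $Y$, the map $\iota$ is $\alpha/\sqrt{1-\alpha^2Y^2}$-Lipschitz, and $\ip{\iota(\nu)}{\iota(\nu')}\ge1-2\alpha^2Y^2\ge\frac12$.

\emph{One step.} The SSPG update is $x^{k+1}=\pi_{X_{\xi_k}}\big((1-\sigma\mu_k)x^k+\mu_k\sqrt S(\xi_k,0)\big)$. The projection of a point onto a closed convex cone has norm at least the inner product of that point with any unit vector of the cone. Hence
\begin{equation}\label{conestep}
\norm{x^{k+1}}\ge(1-\sigma\mu_k)\ip{x^k}{\iota(\nu')}+\sigma\mu_kR\qquad\text{for all }\nu'\in C_{\xi_k}.
\end{equation}
In particular $\norm{x^1}\ge R$, and all iterates are nonzero. For $k\ge1$, write $x^k=\norm{x^k}\iota(\nu)$ with $\nu\in C_{\xi_{k-1}}$. Let $\nu'=\pi_{C_{\xi_k}}(\nu)$ and $\zeta_k=\ip{\iota(\nu)}{\iota(\nu')}\in[\frac12,1]$. We claim that
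\begin{equation}\label{zeta}
\E_k\zeta_k\ge1-\eta .
\end{equation}
Put $y=\ip{\xi_k}\nu$. If $y\ge1$, then $\nu'=\nu$. Otherwise write $\nu=y\xi_k+\nu_\perp$, where
\[
\norm{\nu_\perp}\le\sqrt{Y^2-y^2}\le\sqrt{Y^2-1}+\frac{1-y}{\sqrt{Y^2-1}} .
\]
We reach a point of $C_{\xi_k}$ by replacing $y$ with $1$ and projecting $\nu_\perp$ onto the ball of radius $\sqrt{Y^2-1}$. In both cases, $\norm{\nu-\nu'}^2\le\frac{Y^2}{Y^2-1}(1-y)_+^2$.

Given $\Xi_k$, the variable $y$ has mean $\rho\ip{\xi_{k-1}}\nu\ge\rho$ and variance $(1-\rho^2)\norm\nu^2/m$. Thus $\E_k\norm{\nu-\nu'}^2\le\Delta$. Since $1-\zeta_k=\frac12\norm{\iota(\nu)-\iota(\nu')}^2$, the claim \eqref{zeta} follows.

\emph{Proof of $(i)$.} By \eqref{conestep}, $\norm{x^{k+1}}\ge\min\{\zeta_k\norm{x^k},R\}$ for any $\mu_k\in(0,1/\sigma]$. Put $Z=\prod_{k=1}^{K-1}\zeta_k$. Each of $x^0,\dots,x^K$ has norm at least $RZ$, so its last coordinate is at least $\sqrt{1-\alpha^2Y^2}\,RZ$. The same bound holds for the last coordinate of $\hat x$. By \eqref{zeta}, $\E Z\ge(1-\eta)^K$. Jensen's inequality gives
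\[
\E\norm{\hat x}^2\ge(1-\alpha^2Y^2)R^2(1-\eta)^{2K}.
\]
Choose $\alpha$ so that $\eta=1/(2K)$. Then $R^2=S/((1+\delta)(1-\rho)^2\sigma^2K)$, which proves $(i)$.

\emph{Proof of $(ii)$.} Choose $\alpha$ so that $\eta=\sigma\mu$. By \eqref{conestep} and \eqref{zeta},
\[
\E\norm{x^{k+1}}\ge(1-\sigma\mu)^2\,\E\norm{x^k}+\sigma\mu R\qquad(k\ge1).
\]
Hence $\liminf_k\E\norm{x^k}\ge R/2$, and $R^2/4$ is the stated bound.
\end{proof}

\begin{remark}
For $\lambda=1$, part $(ii)$ shows that the constant in Theorem~\ref{th:main}$(ii)$ with $b=0$ is exact as $\mu\to0$. Part $(i)$ matches Corollary~\ref{cor:rates}$(i)$ within the factor $e$. The hard problem depends on $K$, but its parameters $L,\sigma,S,S_4,\tau,\rho,r_0$ do not. Our upper bounds are uniform in such a family. On these same problems, RSSPG is therefore asymptotically better than SSPG, with any of the above stepsize rules, by a factor of at least $1/(e(1+\delta)(1-\rho^2))$.
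\end{remark}

\section{Application to Parametric Sparse Representation}

The sparse representation model of \cite[Section 4]{PI} has the components
\[
f(x;\xi)=\tfrac12(\ip{a_\xi}x-b_\xi)^2+\tfrac\sigma2\norm x^2,\qquad h(x;\xi)=|\ip{\Delta_\xi}x|,\qquad\xi\in\{1,\dots,m\},
\]
where the penalty weight is absorbed in the vectors $\Delta_\xi\ne0$. Suppose that each triple $(a_\xi,b_\xi,\Delta_\xi)$ is stored at one node of a network. The iterate travels along a stationary random walk with uniform invariant law and spectral gap $1-\rho$.

Assumption~\ref{as:objective} holds by the subdifferential sum rule, and $\tau=0$ by Lemma~\ref{lem:examples}(b). With $\gamma_k=1/((1-\rho)\sigma(k+1))$, RSSPG becomes
\begin{align*}
u^k&=(1-\sigma\gamma_k)x^k-\gamma_k(\ip{a_{\xi_k}}{x^k}-b_{\xi_k})a_{\xi_k},\\
x^{k+1}&=\rho x^k+(1-\rho)\Big[u^k-\pi_{[-\gamma_k,\gamma_k]}\Big(\frac{\ip{\Delta_{\xi_k}}{u^k}}{\norm{\Delta_{\xi_k}}^2}\Big)\Delta_{\xi_k}\Big].
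\end{align*}
Each step takes $\mathcal O(n)$ operations and at most one message. By Corollary~\ref{cor:rates}, the mean-square error after $k$ steps is at most $\big(\frac{1+\rho}{1-\rho}S+o(1)\big)/(\sigma^2k)$.

\section{Conclusion}

The $\mathcal O(1/k)$ rate of stochastic proximal splitting survives dependent sampling. For the unrelaxed method, its worst-case constant is quadratic in the inverse spectral gap. Relaxation restores the exact minimax constant at no extra oracle cost. We have not optimized the transient term, whose numerical constants are large. It remains open whether the minimax constant can be attained when both $\rho$ and $S$ are unknown.

\section{Appendix}

Both remaining proofs absorb the term $c_k$ into the error. Let $\eps\le1/32$ and $\mu_{-1}=\mu_0$, and put
\[
a=2\sigma(1-4\eps)\ge\tfrac74\sigma,\qquad b_k=\frac1{\mu_k}-\frac1{\mu_{k-1}},\qquad\Phi_k=r_k-\mu_{k-1}c_k .
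\]
We will use the identity
\begin{equation}\label{stepid}
(1-a\mu_k)\mu_{k-1}-\mu_k=-(a-b_k)\mu_k\mu_{k-1}.
\end{equation}

\begin{lemma}\label{lem:phi}
If $6\tau L\mu_{k-1}\le\eps^2$ and $0\le b_k\le\sigma$, then
\begin{align}
|\Phi_k-r_k|&\le2\eps r_k+\mu_{k-1}^2\theta^2S/\eps,\label{phi1}\\
\Phi_{k+1}&\le(1-a\mu_k)\Phi_k+\mu_k^2\,\E\Gamma_k(G_k)+2\sigma\mu_k\mu_{k-1}^2\theta^2S/\eps .\label{phi2}
\end{align}
\end{lemma}
\begin{proof}
The bound \eqref{phi1} follows from \eqref{cbound} and Young's inequality. By \eqref{master} and \eqref{stepid},
\[
\Phi_{k+1}\le(1-a\mu_k)\Phi_k+\mu_k^2\,\E\Gamma_k(G_k)-(s-a)\mu_kr_k-(a-b_k)\mu_k\mu_{k-1}c_k .
\]
The last term is at most $a\mu_k|\Phi_k-r_k|$. Now apply \eqref{phi1}, and note that $a(1+2\eps)\le2\sigma(1-\eps)^2\le s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}$(ii)$]
We have $\Lambda\ge\sigma/(\eps\lambda)$, and the arithmetic--geometric mean inequality gives $\Lambda\ge6\tau L/\eps$. Since $\mu_k\le\eps/\Lambda$, Lemma~\ref{lem:phi} applies at every index, and $\mu_k\le\eps^2\lambda/\sigma$. Together with $V_\lambda\ge\lambda\theta^2S/2$, this gives
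\begin{equation}\label{absorb}
\mu_k\theta^2S/\eps\le2\eps V_\lambda/\sigma .
\end{equation}
By \eqref{gammabound}, \eqref{phi2} and $\frac1{1-\eps}+4\eps\le1+6\eps$,
\[
\Phi_{k+1}\le(1-a\mu_k)\Phi_k+(1+6\eps)V_\lambda\mu_k\mu_{k-1}.
\]
Set $B=(1+6\eps)V_\lambda/(a-b)$. Then \eqref{stepid} implies
\begin{equation}\label{induct}
\Phi_{k+1}-B\mu_k\le(1-a\mu_k)(\Phi_k-B\mu_{k-1}).
\end{equation}
Since $B\ge2\eps V_\lambda/\sigma$, the bounds \eqref{phi1} and \eqref{absorb} give $\Phi_0-B\mu_{-1}\le(1+2\eps)r_0$. We iterate \eqref{induct} and use the same two bounds at index $k+1$:
\[
(1-2\eps)r_{k+1}\le(1+2\eps)r_0\prod_{j=0}^k(1-a\mu_j)+\Big(B+\frac{2\eps V_\lambda}\sigma\Big)\mu_k .
\]
Here $a-b\ge(1-8\eps)(2\sigma-b)$. It remains to check that
\[
\frac1{1-2\eps}\Big(\frac{1+6\eps}{1-8\eps}+4\eps\Big)\le1+32\eps .
\]
The left side is convex on $[0,\frac1{32}]$, equals $1$ at $0$, and is less than $2$ at $\frac1{32}$.
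\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adaptive}]
Fix $\eps\le1/32$. All the terms $\mathcal O(\cdot)$ and $o(\cdot)$ below are deterministic and depend only on $\eps$ and the parameters listed in the theorem. Put $\theta=\rho/(1-\rho)$ and $\ell^*=1+\theta$. By construction,
\[
1\le\ell_k\le t_k^{1/10},\qquad|\ell_{k+1}-\ell_k|\le t_k^{-3/10},\qquad\chi_k=\mathcal O(t_k^{-4/5}).
\]
We consider $k$ so large that $\chi_k\le\frac12$, $\ell^*\le t_k^{1/10}$, $a\mu_k\le1$ and Lemma~\ref{lem:phi} applies. By \eqref{growth}, $r_k=\mathcal O(1)$ at the first such index.

\emph{Truncation.} Take $w_k$ as in Lemma~\ref{lem:examples}(c). The operator $Q^j-\E_\xi$ has norm at most $\rho^j$ on $L^2$ and at most $2$ on $L^\infty$. By the Riesz--Thorin theorem for Hilbert-valued functions, its norm on $L^4$ is at most $\sqrt{2\rho^j}$. Hence $A_k=\norm{g_k}+\norm{w_{k+1}}$ satisfies $\E A_k^4=\mathcal O(1)$.

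Let $\hat G_k$ be the projection of $G_k$ onto the ball of radius $\sqrt S\,t_k^{1/10}$, so that $\norm{\hat G_k}^2=Sy_k$. Along the ray through $G_k$, the function $\Gamma_k$ is a concave quadratic that vanishes at the origin. Since $2\ell_k-1-\chi_k\ge\ell_k/2$, its maximum is at most $2\ell_kA_k^2$ and is attained within distance $2A_k$ of the origin.

If $\Gamma_k(G_k)>\Gamma_k(\hat G_k)$, then $\hat G_k\ne G_k$ and $\hat G_k$ lies before the maximizer. In that case $\Gamma_k(\hat G_k)\ge0$ and $St_k^{1/5}\le4A_k^2$. So in all cases
\[
\Gamma_k(G_k)\le\Gamma_k(\hat G_k)+8A_k^4\,t_k^{-1/10}/S .
\]
Next we use three bounds:
\[
2\ip{g_k}{\hat G_k}\le\norm{g_k}^2+Sy_k,\qquad
2\E\ip{w_{k+1}}{\hat G_k}\le\theta S(1+\E y_k),\qquad\chi_ky_k=o(1).
\]
After rearranging, they give
\begin{equation}\label{adapt1}
\E\Gamma_k(G_k)\le(1+2\theta)S+\E\big[\ell_k(\norm{g_k}^2-S)\big]+S\,\E\big[(\ell^*-\ell_k)(y_k-1)\big]+o(1).
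\end{equation}

\emph{Telescoping.} Let $\psi=\norm g^2-\E_\xi\norm g^2$ and $v_k=\sum_{j\ge1}Q^j\psi(\xi_{k-1})$. Then $\E|v_k|\le\theta\sqrt{S_4}$ and $\E_k\norm{g_k}^2-S\le v_k-\E_kv_{k+1}$. Since $\ell_k$ is $\Xi_k$-measurable and $|\ell_{k+1}-\ell_k|=o(1)$,
\[
\E\big[\ell_k(\norm{g_k}^2-S)\big]\le\E[\ell_kv_k]-\E[\ell_{k+1}v_{k+1}]+o(1).
\]
Nonexpansiveness of the projection that defines $\ell_{k+1}$, together with $|y_k-1|\le t_k^{1/5}$, gives
\[
(\ell^*-\ell_k)(y_k-1)\le\frac{\sqrt{t_k}}2\big[(\ell_k-\ell^*)^2-(\ell_{k+1}-\ell^*)^2\big]+\frac12t_k^{-1/10}.
\]
Define $U_k=\E\big[\ell_kv_k+\frac S2\sqrt{t_k}(\ell_k-\ell^*)^2\big]$, so that $U_k=\mathcal O(t_k^{7/10})$. Since $(\sqrt{t_{k+1}}-\sqrt{t_k})\,t_k^{1/5}=o(1)$, the bound \eqref{adapt1} becomes
\[
\E\Gamma_k(G_k)\le(1+2\theta)S+U_k-U_{k+1}+o(1).
\]

\emph{The rate.} Put $\Psi_k=\Phi_k+\mu_{k-1}^2U_k$. We have $[\mu_k^2-(1-a\mu_k)\mu_{k-1}^2]\,U_k=o(\mu_k^2)$. So \eqref{phi2} gives, for all large $k$,
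\[
\Psi_{k+1}\le(1-a\mu_k)\Psi_k+(1+\eps)(1+2\theta)S\,\mu_k\mu_{k-1}.
\]
Here $b_k=\sigma$. Thus $\Psi_k$ satisfies \eqref{induct} with $B=(1+\eps)(1+2\theta)S/(a-\sigma)$, and $\Psi_k\le B\mu_{k-1}+\mathcal O(k^{-7/4})$. Since $\mu_{k-1}^2U_k=o(1/k)$, the bound \eqref{phi1} yields
\[
r_k\le\frac{(1+\eps)(1+2\theta)S+o(1)}{(1-2\eps)(1-8\eps)\,\sigma^2k}.
\]
The algorithm does not depend on $\eps$, and $1+2\theta=\frac{1+\rho}{1-\rho}$. Letting $\eps\to0$ completes the proof.
\end{proof}

\end{document}
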